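# Oracle and minimax estimation of the centre exponent in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of the exponent ζ with which a symmetric regression error distribution varies regularly at 0. The covariates have fixed dimension and finite moments of all orders. We form residuals by taking Newton steps of Tukey's biweight at halving scales, and apply a capped Hill estimator to the $k$ smallest in absolute value. Under the usual second-order and bias conditions, this estimator is asymptotically equivalent to the Hill estimator based on the unobserved errors. The equivalence holds for every intermediate sequence $k$ if $\zeta\ne1$, and for $k\ge n^\Delta$ with $\Delta>1/2$ if $\zeta=1$. With normal errors, an intercept and $k=O(n^{1/2})$, no regression-invariant estimator has this property. We also find local minimax rates over second-order classes of exponent κ. The rate is $n^{-\kappa/(\zeta+2\kappa)}$, as for observed errors, if $\zeta\neq1$ or $\kappa\ge1/2$. At $\zeta=1$ with $\kappa<1/2$ it slows to $n^{-\kappa/2}$ in models with an intercept.

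**Keywords** Centre exponent · Hill estimator · Minimax rate · Oracle property · Regression

## 1 Introduction

Let $Y_i=X_i^{\mathrm T}\beta_0+U_i$, $i=1,\dots,n$, where $\beta_0\in\mathbb R^d$ is unknown, $d$ is fixed, and the errors $U_i$ and covariates $X_i$ form two independent random samples. We assume throughout that $X_1$ has finite moments of all orders and that $\mathbb E X_1X_1^{\mathrm T}$ is nonsingular. The error distribution $F$ is symmetric about 0 and satisfies

$$G(t):=\mathbb P(|U_1|\le t)=t^{\zeta}L(t),\qquad t>0, \tag{1}$$

with $\zeta>0$ and $L$ slowly varying at 0. It need have no moments and no density. The centre exponent ζ (Rogers 2001) equals 1 when $F$ has a continuous positive density at 0. Values below 1 describe a pole and values above 1 a zero.

If the errors were observed, ζ could be estimated by applying the method of Hill (1975) to the $|U_i|^{-1}$. We call the result the oracle estimator. Its limit law is given by Hall (1982) and Haeusler and Teugels (1985), and the best attainable rate by Hall and Welsh (1984). For tail indices, replacing errors by residuals is known to be harmless in many models (Resnick and Stărică 1997; Ling and Peng 2004; Hill 2015). At the centre the situation is different, because the relevant errors may be much smaller than $n^{-1/2}$.

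The closest earlier work, and the only residual-based theory for ζ known to us, is that of Lai and Lee (2013). Their Theorem 1 gives asymptotic normality of the Hill estimator computed from the $k\propto n^\Delta$ smallest absolute $L_p$ residuals. It has four limitations.

- The admissible $p$, and a lower bound on Δ, depend on the unknown ζ.
- The case $\zeta=2$ is excluded.
- The case $\zeta=1$ requires $p<1$, for which the lemma underlying their theorem supplies no rate.
- The rate falls short of the oracle rate $n^{-\kappa/(\zeta+2\kappa)}$ by a factor $n^\epsilon$, where κ is the second-order exponent.

Their subsampling estimator covers $\zeta=1$, but its rate there is $n^{-\kappa/(2+2\kappa)+\epsilon}$ with least squares residuals. They leave the construction of a rate-optimal estimator open.

We construct a single regression fit, depending on neither ζ nor $k$, whose residuals reproduce the oracle estimator under the usual second-order and bias conditions. For $\zeta\ne1$ no lower bound on the growth of $k$ is needed. For $\zeta=1$ we need $k\ge n^\Delta$ with $\Delta>1/2$, and we show that the exponent $1/2$ cannot be lowered. We then determine local minimax rates. Not knowing $\beta_0$ leaves the rate unchanged unless $\zeta=1$ and $\kappa<1/2$. In that case it costs a power of $n$, if the model has an intercept.

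Several ingredients have precedents. The use of fast-converging residuals in Hill's formula is due to Lai and Lee (2013). The biweight is from Beaton and Tukey (1974), and gradually shrinking the scale of a redescending score is a familiar computational device (Frühwirth and Waltenberger 2008). Adaptive estimation of $\beta_0$, or of a centre of symmetry, at rates faster than $n^{-1/2}$ is studied by Lai and Lee (2008), Kao et al. (2024), Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026). Compton and Schramm combine truncated scores at several scales, and Compton and Valiant use finely structured densities in lower bounds for location. Hidalgo (2005) obtains an analogous oracle property for the exponent of a spectral pole of unknown position.

Section 2 states the results, Sect. 3 sets out the algorithms, and Sect. 4 concludes. The proofs are in the Appendix.

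## 2 Theory

We first define the fit. Let $\tilde\beta$ minimize $\sum_i\rho(Y_i-X_i^{\mathrm T}\beta)$, where $\rho(u)=(1+u^2)^{1/2}$. Let $\psi(u)=u(1-u^2)^2\mathbf 1\{|u|\le1\}$ and, for $h>0$,

$$S_h(\beta)=\sum_{i=1}^nX_i\,\psi\Big(\frac{Y_i-X_i^{\mathrm T}\beta}{h}\Big),\qquad J_h(\beta)=\sum_{i=1}^nX_iX_i^{\mathrm T}\,\psi'\Big(\frac{Y_i-X_i^{\mathrm T}\beta}{h}\Big).$$

Put $h_j=2^{-j}n^{-1/2}\log n$ and $\beta^{(0)}=\tilde\beta$. Define

$$\beta^{(j+1)}=\beta^{(j)}+h_jJ_{h_j}(\beta^{(j)})^{-1}S_{h_j}(\beta^{(j)}) \tag{2}$$

if the inverse exists and the step has Euclidean length at most $h_j$. Otherwise put $\beta^{(j+1)}=\beta^{(j)}$. Our fit is $\hat\beta=\beta^{(j_n)}$ with $j_n=\lceil\log^2n\rceil$.

Write $t_k=\inf\{t:nG(t)\ge k\}$, so that $t_1$ equals $n^{-1/\zeta}$ up to a slowly varying factor.

**Lemma 1** *Under (1), $\tilde\beta-\beta_0=O_p(n^{-1/2})$ and $\hat\beta-\beta_0=O_p(n^{-1/2}\log n)$. If $\zeta\ne1$, then also $\hat\beta-\beta_0=O_p(t_1)$.*

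For $\zeta<2$, $\zeta\neq1$, the $L_p$ theory of Lai and Lee (2005) gives a rate of this order for $p\le1-\zeta/2$, with the criterion minimized or locally maximized according to the sign of $1-\zeta$. In (2) that sign is supplied by $J_h$, whose expectation is asymptotically proportional to $1-\zeta$.

Let $U^{(1)}(\beta)\le\dots\le U^{(n)}(\beta)$ be the ordered values of $|Y_i-X_i^{\mathrm T}\beta|$. With $\ell=\log^2k$, define

$$\hat\zeta_k(\beta)=k\Big[\sum_{i=1}^k\min\Big\{\log\frac{U^{(k+1)}(\beta)}{U^{(i)}(\beta)},\ \ell\Big\}\Big]^{-1}. \tag{3}$$

The oracle estimator $\zeta_k^*$ is given by the same formula at $\beta=\beta_0$, without the cap $\ell$.

The cap guards against vanishing residuals. For example, a global minimizer of the $L_p$ criterion with $p<1$ always fits some observation exactly, because the criterion is locally strictly concave wherever no residual vanishes. The uncapped estimator is then 0. Theorem 1 of Lai and Lee (2013) therefore needs a modification of this kind when $\zeta<1$ and $p<1$.

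We use their second-order condition, written at the origin:

$$\lim_{t\downarrow0}\frac{L(xt)/L(t)-1}{g(t)}=K\,\frac{1-x^\kappa}{\kappa},\qquad x>0. \tag{4}$$

Here $K\in\mathbb R$, and $g>0$ tends to 0 and varies regularly at 0 with exponent $\kappa\ge0$. For $\kappa=0$ the right side is $-K\log x$.

**Theorem 1** *Assume (1), $k\to\infty$ and $k/n\to0$. If $\zeta=1$, assume also that $k\ge n^\Delta$ for some $\Delta>1/2$.*

(i) *$\hat\zeta_k(\hat\beta)\to\zeta$ in probability.*

(ii) *If (4) holds and $k^{1/2}g(t_k)\to\lambda\in[0,\infty)$, then $k^{1/2}\{\hat\zeta_k(\hat\beta)-\zeta_k^*\}\to0$ in probability, and*

$$k^{1/2}\{\hat\zeta_k(\hat\beta)-\zeta\}\ \text{ converges in distribution to }\ N\Big(-\frac{\lambda K\zeta}{\zeta+\kappa},\ \zeta^2\Big).$$

For $k\propto n^\Delta$ we have $\lambda=0$ whenever $\Delta<2\kappa/(\zeta+2\kappa)$. The $N(0,\zeta^2)$ limit thus holds on this whole range for every $\zeta\neq1$, with the same residuals.

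If $L$ has a positive limit and $g(t)=t^\kappa$, the theorem also covers the endpoint $\Delta=2\kappa/(\zeta+2\kappa)$, provided $\kappa>1/2$ when $\zeta=1$. This gives the exact oracle rate for normal and Laplace errors, among others.

The proof uses the symmetry of $F$ to cancel the first-order effect of the error in $\hat\beta$, and it applies to other fits as well. By Lemma 2 of the Appendix, when $k\propto n^\Delta$, part (ii) holds for any $n^{1/2}$-consistent fit in each of three cases: $\zeta\ge2$; $1<\zeta<2$ and $\Delta>2-\zeta$; $\zeta=1$ and $\Delta>1/2$.

The next theorem concerns small $k$ at $\zeta=1$. We say that the model *has an intercept* if $X_1^{\mathrm T}v=1$ almost surely for some $v$. An estimator is *regression-invariant* if it is unchanged when every $Y_i$ is replaced by $Y_i+X_i^{\mathrm T}b$, for any $b$.

**Theorem 2** *Let $k\to\infty$.*

(i) *Suppose that the model has an intercept, the errors are standard normal and $k=O(n^{1/2})$. Then no regression-invariant estimator $T$ satisfies $k^{1/2}(T-\zeta_k^*)\to0$ in probability.*

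(ii) *Suppose that $F$ has a Lipschitz density $f$ with $f(0)>0$, and that $k=o(n^{2/3})$. If $\check\beta$ is consistent and independent of the $n$ observations, then $k^{1/2}\{\hat\zeta_k(\check\beta)-1\}$ converges in distribution to $N(0,1)$.*

Part (i) shows that the exponent $1/2$ in Theorem 1 is sharp. Part (ii) shows that, for smooth densities, the limit law can still be recovered by fitting on held-out data.

We turn to optimality. Fix $\zeta_0>0$, $\kappa>0$ and $A\ge4$. Let $\mathcal F_n(\zeta_0)$ consist of the symmetric $F$ for which

$$|G(t)-ct^\zeta|\le At^{\zeta+\kappa},\qquad 0<t\le1, \tag{5}$$

for some $c\in[1/A,A]$ and some ζ with $|\zeta-\zeta_0|\le1/\log n$. This is a distribution-function version of the class of Hall and Welsh (1984). For a fixed covariate distribution, define

$$\pi_n(r)=\inf_T\ \sup_{\beta_0\in\mathbb R^d,\ F\in\mathcal F_n(\zeta_0)}\mathbb P(|T-\zeta|>r),$$

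where the infimum is over all estimators.

**Theorem 3** *Put*

$$r_n=\begin{cases}n^{-\kappa/2}&\text{if }\zeta_0=1\text{ and }\kappa<1/2,\\ n^{-\kappa/(\zeta_0+2\kappa)}&\text{otherwise.}\end{cases}$$

(i) *$\lim_{D\to\infty}\limsup_n\pi_n(Dr_n)=0$. For $\zeta_0\ne1$ this rate is attained by $\hat\zeta_k(\hat\beta)$ with $k=\lceil n^{2\kappa/(\zeta_0+2\kappa)}\rceil$. For $\zeta_0=1$ it is attained by the method of Sect. 3.2.*

(ii) *If $\zeta_0=1$ and $\kappa<1/2$, assume that the model has an intercept. Then $\liminf_n\pi_n(D_0r_n)\ge1/4$ for some $D_0>0$.*

When $\beta_0$ is known, the rate is $n^{-\kappa/(\zeta_0+2\kappa)}$ in all cases. The slower rate at $\zeta_0=1$ arises because a nearly flat density can carry a periodic pattern with two kinds of centre, a distance of order $n^{-1/2}$ apart. The data cannot tell which kind is the centre of symmetry, and the two kinds have different exponents. When $\zeta_0\ne1$, the pole or zero identifies the centre.

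## 3 Computational algorithms

### 3.1 Method A

This method computes the estimator of Theorem 1.

*Step 1.* Compute $\tilde\beta$ by convex minimization.

*Step 2.* Apply (2) for $j=0,\dots,j_n-1$ to obtain $\hat\beta$.

*Step 3.* Return $\hat\zeta_k(\hat\beta)$ from (3).

Step 2 takes $O(n\log^2n)$ arithmetic operations. No preliminary estimate of ζ is used, and the same residuals serve for every $k$.

### 3.2 Method B

This method is designed for uniform accuracy near $\zeta=1$. It takes κ and a large constant $B$ as inputs. Write $N(\beta,u)=\#\{i:|Y_i-X_i^{\mathrm T}\beta|\le u\}$.

*Step 1.* Put $s_n=n^{-1/\max(1+2\kappa,\,2)}$, $t=B^2s_n$ and $\mathcal B=\{\beta:\|\beta-\tilde\beta\|\le Bs_n\}$.

*Step 2.* Compute

$$T^+=\log_2\frac{\max_{\beta\in\mathcal B}N(\beta,2t)}{\max_{\beta\in\mathcal B}N(\beta,t)},\qquad T^-=\log_2\frac{\min_{\beta\in\mathcal B}N(\beta,2t)}{\min_{\beta\in\mathcal B}N(\beta,t)}.$$

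*Step 3.* Return $T^+$ if $T^+<1$, and $T^-$ otherwise. Return 1 if a ratio is undefined.

In Theorem 3(i), $B$ is chosen according to the tolerated error probability.

## 4 Conclusion and discussion

For $\zeta\ne1$, unknown regression coefficients have no first-order effect on Hill estimation of the centre exponent, under the conditions of Theorem 1(ii). The value $\zeta=1$ is exceptional. There the oracle property is limited by the threshold $k\approx n^{1/2}$, and for $\kappa<1/2$ an unknown intercept slows the minimax rate.

We have not addressed data-driven choice of $k$, and the tuning in Theorem 3 uses κ and $\zeta_0$. At $\zeta=1$, Theorems 1 and 2(i) leave open the oracle property when $k/n^{1/2}$ diverges more slowly than every power of $n$. The lower bound $n^{-\kappa/2}$ uses an intercept and densities that are irregular away from 0, so it need not persist under shape constraints. All results are asymptotic, and we report no simulations.

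## 5 Appendix

We write $C$ for a generic positive constant and "whp" for "with probability tending to one". Put $N_b(u)=N(\beta_0+b,u)$.

To obtain uniform results we let $F$ and ζ depend on $n$, with $\zeta\to\zeta_0$ and

$$G(xh)/G(h)\to x^{\zeta_0}\quad\text{for every }x>0\text{ and every sequence }h\to0, \tag{6}$$

$$G(1)\ge1/C,\qquad G(xh)\le C(1+x)^{\zeta_0+1}G(h)\quad\text{for }x>0,\ 0<h\le1. \tag{7}$$

For fixed $F$ these hold with $\zeta_0=\zeta$, by Potter's bounds (Bingham et al. 1987, Theorem 1.5.6). They also hold along any sequence in $\mathcal F_n(\zeta_0)$. Indeed, (5) gives $G(h)\asymp h^\zeta$ on $(0,1]$ and $|G(u)-cu^\zeta|\le Cu^{\zeta+\kappa}$ for all $u>0$.

We use two standard results. The first is a maximal inequality (van der Vaart and Wellner 2011, Theorem 2.1). Let $\mathcal D$ be a suitably measurable VC class of subsets of a set $E$, with $nP(D)\le w_1$ for all $D\in\mathcal D$, $nP(E)\le w_2$ and $w_1\le w_2$. If $\#D$ counts the points of a random sample of size $n$ from $P$ that lie in $D$, then

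$$\mathbb E\sup_{D\in\mathcal D}|\#D-nP(D)|\le C\big[\{w_1\log(ew_2/w_1)\}^{1/2}+\log(ew_2/w_1)\big], \tag{8}$$

where $C$ depends only on the VC index.

The second concerns independent uniform variables $\xi_i$ and $k\to\infty$, $k/n\to0$. The process $k^{-1/2}(\#\{i\le n:\xi_i\le ks/n\}-ks)$ converges weakly on compact intervals to a standard Brownian motion $W(s)$ (de Haan and Ferreira 2006, Sect. 5.1).

Extend $G$ to negative arguments by $G(-u)=-G(u-)$. Symmetry of $F$ gives

$$\mathbb P(|U_1-s|\le u)=\tfrac12\{G(u+|s|)+G(u-|s|)\},\qquad u\ge0. \tag{9}$$

For $x,\sigma\ge0$ define

$$\Lambda_\zeta(x,\sigma)=\tfrac12\{(x+\sigma)^\zeta+\operatorname{sgn}(x-\sigma)|x-\sigma|^\zeta\}-x^\zeta .$$

Then $\Lambda_1\equiv0$. For $x\le2$ and $\sigma\le1$ we have $|\Lambda_\zeta(x,\sigma)|\le C\sigma^{\min(\zeta,2)}$. This follows from Taylor's theorem if $\sigma<x/2$, and by bounding each term otherwise.

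**Lemma 2** *Let $k\to\infty$, $k/n\to0$ and $t\to0$, and put*

$$R_n(x)=k^{1/2}\{nG(tx)/k-x^\zeta\},\qquad Z_b(x)=k^{1/2}\{N_b(tx)/k-x^\zeta\}.$$

*Assume (7) and*

$$|R_n(x)|\le Cx^{\zeta_0/2},\qquad0\le x\le3. \tag{10}$$

*Let $\check\beta-\beta_0=O_p(tk^{-a})$, where either $a\min(\zeta_0,2)>1/2$, or $a>0$ and $\zeta=1$ for all $n$. Then $\hat\zeta_k(\check\beta)-\zeta=O_p(k^{-1/2})$.*

*If, in addition, $R_n$ converges uniformly on $[0,3]$ to a continuous function $R$, then*

$$k^{1/2}\Big\{\frac1{\hat\zeta_k(\check\beta)}-\frac1\zeta\Big\}=\int_0^1Z_0(x)\frac{\mathrm dx}x-\frac{Z_0(1)}\zeta+o_p(1). \tag{11}$$

*The right side converges in distribution to $N\big(\int_0^1R(x)x^{-1}\mathrm dx-R(1)/\zeta_0,\ \zeta_0^{-2}\big)$.*

*Proof* Choose $a_1\in(0,a)$ satisfying the same condition as $a$. Put $\varepsilon=k^{-a_1}$, $M=k^{(a-a_1)/2}$ and $\delta=t\varepsilon/M$. Then $\|\check\beta-\beta_0\|\le\delta$ whp. In Steps 1–3, $b$ and $x$ range over $\|b\|\le\delta$ and $0\le x\le2$.

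*Step 1: large covariates.* By (7) and $nG(t)\le Ck$, the expected number of indices with $\|X_i\|>M$ and $|U_i|\le t(3+\|X_i\|)$ is at most

$$Ck\,\mathbb E\big[(4+\|X_1\|)^{\zeta_0+1};\ \|X_1\|>M\big]\to0.$$

So whp only indices with $\|X_i\|\le M$ contribute to $N_b(tx)$ or $N_0(3t)$. These indices have $|X_i^{\mathrm T}b|\le t\varepsilon$. In particular, whp,

$$N_0(t(x-\varepsilon))\le N_b(tx)\le N_0(t(x+\varepsilon))\quad\text{for all }b,x. \tag{12}$$

*Step 2: fluctuations.* On the same event, $N_b(tx)-N_0(tx)=\#D^+_{b,x}-\#D^-_{b,x}$. Here the points counted are the $(X_i,U_i)$, and

$$D^+_{b,x}=\{(z,u):\|z\|\le M,\ |u-z^{\mathrm T}b|\le tx<|u|\},$$

$$D^-_{b,x}=\{(z,u):\|z\|\le M,\ |u|\le tx<|u-z^{\mathrm T}b|\}.$$

Each set is a fixed Boolean combination of half-spaces, intersected with $\{\|z\|\le M\}$. The sets therefore form a VC class with index bounded in terms of $d$.

Both sets lie in $\{t(x-\varepsilon)<|u|\le t(x+\varepsilon)\}$. Hence (10) gives

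$$nP(D^\pm_{b,x})\le C\{k\varepsilon^{\min(\zeta,1)}+k^{1/2}\}\le k^{1-4\gamma}$$

for some $\gamma\in(0,1/8)$ and all large $n$. They also lie in $E=\{|u|\le3t\}$, and $nP(E)\le Ck$. By (8) and Markov's inequality, whp

$$\sup_{b,x}|\#D^\pm_{b,x}-nP(D^\pm_{b,x})|\le k^{1/2-\gamma}.$$

*Step 3: means.* Put $R_n(-y)=-R_n(y-)$ for $y>0$, and $\sigma=|X_1^{\mathrm T}b|/t$. By (9), the quantity $k^{-1/2}n\{P(D^+_{b,x})-P(D^-_{b,x})\}$ equals

$$\mathbb E\big[k^{1/2}\Lambda_\zeta(x,\sigma)+\tfrac12R_n(x+\sigma)+\tfrac12R_n(x-\sigma)-R_n(x);\ \|X_1\|\le M\big].$$

In this expectation $\sigma\le\varepsilon$. By the choice of $a_1$, the term in $\Lambda_\zeta$ is $O(k^{-\gamma})$, after decreasing γ if necessary.

The remaining terms are together bounded by $C(x+\varepsilon)^{\zeta_0/2}$, by (10). They are also bounded by

$$\omega_n=\sup\{|R_n(y)-R_n(y')|:\ |y|,|y'|\le3,\ |y-y'|\le\varepsilon\}.$$

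Decreasing γ again, we conclude that whp

$$|Z_b(x)-Z_0(x)|\le Ck^{-\gamma}+\min(\omega_n,Cx^{\zeta_0/2})\quad\text{for all }b,x. \tag{13}$$

Note that $\omega_n=O(1)$ in general, and $\omega_n\to0$ if $R_n\to R$ uniformly.

*Step 4: the Hill functional.* We have $nG(tx)/k\to x^{\zeta_0}$ uniformly on $[0,3]$. Hence $Z_0-R_n$ converges weakly to $W(x^{\zeta_0})$ on $[0,2]$. Also,

$$\mathbb E|Z_0(x)-R_n(x)|\le\{nG(tx)/k\}^{1/2}\le Cx^{\zeta_0/4}.$$

It follows that $\sup_{[0,2]}|Z_0|$ and $\int_0^2|Z_0(x)|x^{-1}\mathrm dx$ are $O_p(1)$. The part of this integral over $(0,x_0)$ has expectation at most $Cx_0^{\zeta_0/4}$.

Now take $b=\check\beta-\beta_0$ and $y=U^{(k+1)}(\check\beta)/t$. By (13), $\sup_{[0,2]}|Z_b|=O_p(1)$, so $y\to1$ in probability. Since $N_b(ty-)\le k\le N_b(ty)$,

$$-Z_b(y)\le k^{1/2}(y^\zeta-1)\le-Z_b(y-).$$

Writing each capped logarithm in (3) as an integral gives

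$$\frac1{\hat\zeta_k(\check\beta)}=\int_{ye^{-\ell}}^{y}\frac{N_b(tx)}k\frac{\mathrm dx}x=\frac{y^\zeta(1-e^{-\zeta\ell})}\zeta+k^{-1/2}\int_{ye^{-\ell}}^{y}Z_b(x)\frac{\mathrm dx}x. \tag{14}$$

Here $k^{1/2}e^{-\zeta\ell}\to0$. By (13), replacing $Z_b$ by $Z_0$ changes the last integral whp by at most

$$Ck^{-\gamma}\ell+\int_0^2\min(\omega_n,Cx^{\zeta_0/2})\frac{\mathrm dx}x .$$

This bound is $O(1)$, which proves the first assertion.

If $R_n\to R$ uniformly, the bound tends to 0 by dominated convergence. In that case $Z_0$ has a continuous weak limit, so both $Z_b(y)$ and $Z_b(y-)$ equal $Z_0(1)+o_p(1)$. This proves (11). The limit law follows because

$$\int_0^1W(x^{\zeta_0})\frac{\mathrm dx}x-\frac{W(1)}{\zeta_0}=\frac1{\zeta_0}\Big\{\int_0^1W(s)\frac{\mathrm ds}s-W(1)\Big\}\sim N(0,\zeta_0^{-2}).\qquad\square$$

### 5.1 Proof of Lemma 1

We use only (6) and (7), with $\zeta_0$ in place of ζ.

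Fix $D>0$ and let $\|b\|=Dn^{-1/2}$. Whp $\max_i|X_i^{\mathrm T}b|\le1$ for all such $b$. Since $\rho''>0$ everywhere and $\rho''\ge5^{-3/2}$ on $[-2,2]$,

$$\sum_i\{\rho(U_i-X_i^{\mathrm T}b)-\rho(U_i)\}\ge-b^{\mathrm T}\sum_iX_i\rho'(U_i)+\tfrac125^{-3/2}\sum_i(X_i^{\mathrm T}b)^2\mathbf 1\{|U_i|\le1\}.$$

As $\rho'$ is odd and bounded, $\sum_iX_i\rho'(U_i)=O_p(n^{1/2})$. The right side is therefore at least $-D\,O_p(1)+D^2/C$ whp, uniformly on the sphere. Convexity gives $\tilde\beta-\beta_0=O_p(n^{-1/2})$. The steps in (2) have total length at most $2h_0$, so $\hat\beta-\beta_0=O_p(h_0)$.

Now let $\zeta_0\ne1$. For $h\le h_0$ put $\mu=nG(h)$ and

$$Q_h=\sum_i\|X_i\|^3\mathbf 1\{|U_i|\le h(1+\|X_i\|)\}.$$

The function $\psi'$ is Lipschitz and vanishes outside $[-1,1]$. For $\beta=\beta_0+he$ with $\|e\|\le1$, it follows that

$$\begin{aligned}\|S_h(\beta)-S_h(\beta_0)+J_h(\beta_0)e\|&\le C\|e\|^2Q_h,\\ \|J_h(\beta)-J_h(\beta_0)\|&\le C\|e\|Q_h.\end{aligned}\tag{15}$$

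Symmetry gives $\mathbb ES_h(\beta_0)=0$. Integration by parts and (6) give, uniformly in $h\le h_0$,

$$\frac{\mathbb EJ_h(\beta_0)}\mu=-\mathbb EX_1X_1^{\mathrm T}\int_0^1\psi''(u)\frac{G(hu)}{G(h)}\,\mathrm du\ \longrightarrow\ \frac{8(1-\zeta_0)}{(\zeta_0+2)(\zeta_0+4)}\,\mathbb EX_1X_1^{\mathrm T}.$$

The limit is nonsingular. By (7), $\mathbb EQ_h\le C\mu$, and $Q_h$ and the entries of $S_h(\beta_0)$ and $J_h(\beta_0)$ have variances at most $C\mu$.

For $\eta\in(0,1)$ and large $n$, Chebyshev's inequality thus shows that the event

$$\mathcal E_h=\{\|S_h(\beta_0)\|\le\eta^2\mu,\ \ \|J_h(\beta_0)^{-1}\|\le C/\mu,\ \ Q_h\le C\mu\}$$

has probability at least $1-C_\eta/\mu$, where $C$ does not depend on η.

Fix η small enough. On $\mathcal E_h$, (15) gives $\|J_h(\beta)^{-1}\|\le C/\mu$ for all $\|e\|\le\eta$, and hence

$$\|e+J_h(\beta)^{-1}S_h(\beta)\|=\|J_h(\beta)^{-1}\{J_h(\beta)e+S_h(\beta)\}\|\le C\eta^2\le\eta/2.$$

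The Newton step then has length at most $3\eta h/2\le h$, so it is accepted. Thus on $\mathcal E_{h_j}$,

$$\|\beta^{(j)}-\beta_0\|\le\eta h_j\quad\text{implies}\quad\|\beta^{(j+1)}-\beta_0\|\le\eta h_{j+1}.$$

Fix $m>1$ and let $j^*$ be the first $j\ge0$ with $nG(h_j)<m$. By (6), for large $n$ we have $G(h_{j+1})\le2^{-\zeta_0/2}G(h_j)$ for all $j$. Hence $j^*\le j_n$, and

$$\sum_{j<j^*}\mathbb P(\mathcal E_{h_j}^c)\le CC_\eta/m.$$

Also $\|\tilde\beta-\beta_0\|\le\eta h_0$ whp. With probability at least $1-CC_\eta/m-o(1)$, induction therefore gives $\|\beta^{(j^*)}-\beta_0\|\le\eta h_{j^*}$. The later steps have total length at most $2h_{j^*}$, so $\|\hat\beta-\beta_0\|\le3h_{j^*}$.

Finally, (6) gives $nG(Dt_1)>m$ for large $n$ whenever $D^{\zeta_0}>m$. Hence $h_{j^*}\le Dt_1$. Since $m$ is arbitrary, $\hat\beta-\beta_0=O_p(t_1)$. □

### 5.2 Proof of Theorem 1

Take $t=t_k$. The quantile function of $G$ varies regularly with exponent $1/\zeta$. Potter's bounds and Lemma 1 show that $\hat\beta-\beta_0=O_p(tk^{-a})$, with $a$ as required in Lemma 2:

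- If $\zeta\le2$ and $\zeta\ne1$, take $a=3/(4\zeta)$. Then $t_1\le Ctk^{-a}$.
- If $\zeta>2$, take $\max(1/4,1/\zeta)<a<1/2$. Then $t\ge(k/n)^a/C$, so $h_0\le Ctk^{-a}$.
- If $\zeta=1$, take $0<a<\Delta-1/2$. Then $t\ge n^{\Delta-1-o(1)}$, so $h_0\le Ctk^{-a}$.

*Part (i).* Regular variation gives $nG(t)/k\to1$, so Step 1 of Lemma 2 applies. By Chebyshev's inequality and monotonicity, $N_0(tx)/k\to x^\zeta$ in probability, uniformly on $[0,3]$. By (12), the same holds on $[0,2]$ for $N_b$ with $b=\hat\beta-\beta_0$. Hence $y\to1$ in (14).

For fixed $x_0\in(0,1)$, Potter's bounds give

$$\mathbb E\int_{e^{-\ell}/2}^{x_0}\frac{N_0(t(x+\varepsilon))}k\frac{\mathrm dx}x\le C(x_0^{\zeta/2}+\varepsilon^{\zeta/2}\ell).$$

Use this and (12) in the first equality of (14), and let $n\to\infty$ and then $x_0\to0$. We obtain $1/\hat\zeta_k(\hat\beta)\to1/\zeta$ in probability.

*Part (ii).* Since $L$ is measurable and $g$ varies regularly, the convergence in (4) is locally uniform in $x>0$ (Bingham et al. 1987, Sect. 3.1, applied to $\log L$). In particular, $G(t-)/G(t)=1+o(g(t))$. As $nG(t-)\le k\le nG(t)$, this gives $nG(t)/k=1+o(k^{-1/2})$. Therefore, locally uniformly on $(0,\infty)$,

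$$R_n(x)\to R(x)=\lambda Kx^\zeta(1-x^\kappa)/\kappa.$$

For small $s$ we have $|\log L(sx)-\log L(s)|\le Cg(s)$, uniformly in $x\in[1/2,1]$. Summing over $s=2^{-j}t$ and using Potter's bounds for $g$ gives

$$|\log L(tx)-\log L(t)|\le Cg(t)x^{-\zeta/4},\qquad0<x\le1.$$

Also $L(tx)/L(t)\le Cx^{-\zeta/4}$ on this range. Hence $|L(tx)/L(t)-1|\le Cg(t)x^{-\zeta/2}$. This proves (10), and with it the uniform convergence of $R_n$ on $[0,3]$.

Lemma 2 now gives the same expansion (11) for $\check\beta=\hat\beta$ and for $\check\beta=\beta_0$. Moreover, $\hat\zeta_k(\beta_0)=\zeta_k^*$ whp, because the cap is active with probability at most

$$\mathbb P\{U^{(k+1)}(\beta_0)>2t\}+nG(2te^{-\ell})\to0.$$

This proves the equivalence. Since $R(1)=0$ and $\int_0^1R(x)x^{-1}\mathrm dx=\lambda K/\{\zeta(\zeta+\kappa)\}$, the delta method gives the stated limit law. □

### 5.3 Proof of Theorem 2

*Part (i).* Here $t=t_k=O(n^{-1/2})$, and (4) holds with $g(t)=t^2$ and $\lambda=0$. Let $P_0$ and $P_1$ be the laws of the data under $\beta_0=0$ and $\beta_0=3tv$. These are Gaussian shifts of size $O(n^{-1/2})$, so they are mutually contiguous.

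Put $\chi(u)=\{\log(1/|u|)-1\}\mathbf 1\{|u|\le1\}$. Expansion (11) reads

$$k^{1/2}(1/\zeta_k^*-1)=k^{-1/2}\sum_i\chi(U_i/t)+o_p(1).$$

Suppose that $T$ has the stated property. By invariance it has the property under both laws. Thus, for $j=0,1$,

$$k^{1/2}(1/T-1)=k^{-1/2}\sum_i\chi(Y_i/t-3j)+o_p(1)\quad\text{under }P_j.$$

By contiguity both relations hold under $P_0$, so

$$V_n=k^{-1/2}\sum_i\{\chi(Y_i/t)-\chi(Y_i/t-3)\}\to0\quad\text{in }P_0\text{-probability}.$$

The two functions have disjoint supports, $\int_0^1\chi^2=1$, and the normal density is asymptotically constant on $[-t,4t]$. Hence $\operatorname{Var}V_n\to2$. The third absolute moments of the summands of $V_n$ add up to $O(k^{-1/2})$. Lyapunov's theorem shows that $V_n-\mathbb EV_n$ tends in distribution to $N(0,2)$, a contradiction.

*Part (ii).* It suffices to condition on $\check\beta=\beta_0+b$ along an arbitrary sequence $b\to0$. The absolute residuals are then independent, with distribution function $2u\,\mathbb Ef(X_1^{\mathrm T}b)+O(u^2)$, and $\mathbb Ef(X_1^{\mathrm T}b)\to f(0)$.

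Take $t=k/\{2n\,\mathbb Ef(X_1^{\mathrm T}b)\}$. The corresponding $R_n(x)$ is $O(k^{3/2}x^2/n)$, which tends to 0. Step 4 of Lemma 2, applied directly to these independent variables, gives the result. □

### 5.4 Proof of Theorem 3

Our estimators are regression-invariant. For the upper bounds it therefore suffices to argue along an arbitrary sequence of distributions in $\mathcal F_n(\zeta_0)$.

*Upper bound for $\zeta_0\ne1$.* Define $t$ by $nct^\zeta=k$. Since $|\zeta-\zeta_0|\log n\le1$, we have $t\asymp(k/n)^{1/\zeta_0}$ and $t_1\asymp n^{-1/\zeta_0}$. By (5), on $[0,3]$,

$$|R_n(x)|\le Ck^{1/2}t^\kappa x^{\zeta+\kappa}\le Cx^{\zeta_0/2}.$$

The first two cases at the start of Sect. 5.2 apply with $\zeta_0$ in place of ζ. Lemma 2 then gives $\hat\zeta_k(\hat\beta)-\zeta=O_p(k^{-1/2})=O_p(r_n)$. If $\beta_0$ is known, the same argument with $\check\beta=\beta_0$ works for every $\zeta_0$.

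*Upper bound for $\zeta_0=1$.* In the notation of Sect. 3.2, we have $r_n=s_n^\kappa$, $s_n\ge n^{-1/2}$ and $(ns_n)^{-1/2}\le r_n$. Given $\alpha>0$, Sect. 5.1 shows that $\limsup_n\mathbb P(\beta_0\notin\mathcal B)\le\alpha$ for all large $B$. We work on the event $\beta_0\in\mathcal B$. Every $\beta_0+b\in\mathcal B$ then has $\|b\|\le2t/B$.

Let $u\in\{t,2t\}$ and $\|b\|\le2t/B$. By (5) and (9),

$$\mathbb EN_b(u)=ncu^\zeta\{1+e(b,u)+O(t^\kappa)\},\qquad e(b,u)=\mathbb E\Lambda_\zeta(1,|X_1^{\mathrm T}b|/u).$$

Here $ncu^\zeta\asymp nt$. The sets counted by $N_b(u)$ form a VC class inside $E=\{(z,u'):|u'|\le2t(1+\|z\|)\}$, and $nP(E)\le Cnt$ by (7). Applying (8) with $w_1=w_2=Cnt$ gives, uniformly in $b$ and $u$,

$$N_b(u)/(ncu^\zeta)=1+e(b,u)+O_p(r_n). \tag{16}$$

We need two properties of $e$. First, for $0<\sigma\ne1$,

$$\partial_\sigma\Lambda_\zeta(1,\sigma)=\tfrac\zeta2\{(1+\sigma)^{\zeta-1}-|1-\sigma|^{\zeta-1}\}$$

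has the sign of $\zeta-1$. Hence $(\zeta-1)e(b,u)\ge0$, and $e(0,u)=0$.

Second, $\Lambda_1\equiv0$, and for $\zeta\in[1/2,3/2]$,

$$|\partial_\zeta\Lambda_\zeta(1,\sigma)|\le\tfrac12(1+\sigma)^\zeta\log(1+\sigma)+\tfrac12|1-\sigma|^\zeta\big|\log|1-\sigma|\big|\le C(\sigma+\sigma^2).$$

Hence $|e(b,u)|\le C|\zeta-1|/B$, where $C$ does not depend on $B$.

For large $B$, the second property and (16) give

$$|T^\pm-\zeta|\le|\zeta-1|/2+O_p(r_n). \tag{17}$$

If $\zeta\le1$, the first property shows that the maximum of (16) over $\mathcal B$ is $1+O_p(r_n)$ for both values of $u$. Thus $T^+=\zeta+O_p(r_n)$. Likewise, $T^-=\zeta+O_p(r_n)$ if $\zeta\ge1$.

Step 3 of the method selects the appropriate statistic unless $T^+<1<\zeta$ or $\zeta<1\le T^+$. In those cases $|\zeta-1|\le|T^+-\zeta|$, so (17) forces $|\zeta-1|=O_p(r_n)$. Then (17) shows that both statistics have error $O_p(r_n)$. Since α is arbitrary, part (i) follows.

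*Lower bounds.* We use Le Cam's two-point argument. Suppose that two models in the class have exponents differing by τ, and that their one-observation densities satisfy

$$H^2:=\int(\sqrt{p_0}-\sqrt{p_1})^2\le\frac1{4n}.$$

The total variation distance between the two samples is then at most $1/2$, so $\pi_n(\tau/3)\ge1/4$. Below, $c_0>0$ is a small constant, and $C$ does not depend on it.

The first construction follows the idea of Hall and Welsh (1984) and keeps $\beta_0$ fixed. Put $h=n^{-1/(\zeta_0+2\kappa)}$ and $\tau=c_0h^\kappa$. Let $G_0(u)=u^{\zeta_0}$ on $[0,1]$. Let $G_1(u)=h^{-\tau}u^{\zeta_0+\tau}$ for $u\le h$, and $G_1=G_0$ elsewhere.

Since $\tau\log(1/h)\to0$, we have for $h<u\le1$ and large $n$ that

$$0\le(u/h)^\tau-1\le2\tau\log(u/h)\le C\tau(u/h)^\kappa,\qquad u^{-\tau}\le2. \tag{18}$$

Hence $|G_1(u)-h^{-\tau}u^{\zeta_0+\tau}|\le Cc_0u^{\zeta_0+\tau+\kappa}$, and both distributions lie in $\mathcal F_n(\zeta_0)$. Further,

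$$H^2=2h^{\zeta_0}\Big\{1-\frac{2\sqrt{\zeta_0(\zeta_0+\tau)}}{2\zeta_0+\tau}\Big\}\le Ch^{\zeta_0}\tau^2=Cc_0^2/n.$$

This gives the lower bound $n^{-\kappa/(\zeta_0+2\kappa)}$ for every $\zeta_0$.

For the second construction, let $\zeta_0=1$ and $X_1^{\mathrm T}v=1$ almost surely. Put $\delta=c_0n^{-1/2}$, $h=\delta/2$ and $\tau=c_0\delta^\kappa$. Let $d(y)$ be the distance from $y$ to the nearest odd multiple of δ, and define

$$q(y)=\begin{cases}(1+\tau)\{d(y)/h\}^\tau,&d(y)<h,\\1,&d(y)\ge h.\end{cases}$$

The function $q$ has period $2\delta$ and is symmetric about both 0 and δ. It satisfies $0\le q\le2$ and equals 1 on $[-h,h]$. Over one period, $q-1$ has integral 0 and $|q-1|$ has integral at most $C\tau\delta$. Consequently,

$$\Big|\int_I(q-1)\Big|\le C\tau\delta\quad\text{for every bounded interval }I. \tag{19}$$

Fix an even, compactly supported density $f_*$ that equals $1/4$ on $[-1,1]$ and has a continuously differentiable square root. Define the densities

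$$p_j(y)=f_*(y-j\delta)\,q(y)/z_j,\qquad j=0,1,$$

whose normalizing constants satisfy $z_j=1+O(\tau)$. The density $p_j$ is symmetric about $j\delta$. It is thus the conditional density of $Y_1$ given $X_1$ in the model with $\beta_0=j\delta v$ and symmetric error density $p_j(\cdot+j\delta)$. In that model,

$$G_j(u)=\frac1{2z_j}\int_0^uq(y+j\delta)\,\mathrm dy,\qquad0\le u\le1.$$

For $u\le h$ we have exactly $2z_0G_0(u)=u$ and $2z_1G_1(u)=h^{-\tau}u^{1+\tau}$. For $h<u\le1$, the bounds (18), which hold for the present $h$ and τ too, and (19) give

$$|2z_0G_0(u)-u|+|2z_1G_1(u)-h^{-\tau}u^{1+\tau}|\le C\tau u(u/h)^\kappa\le Cc_0u^{1+\tau+\kappa}.$$

For small $c_0$, both error distributions therefore lie in $\mathcal F_n(1)$. Their exponents are 1 and $1+\tau$, and their constants $c$ tend to $1/2$.

Finally, the factor $q$ is common to $p_0$ and $p_1$. Normalizing two vectors increases their distance by a factor of at most two divided by the norm of either one. Hence

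$$H^2\le\frac4{z_0}\int q(y)\{\sqrt{f_*(y)}-\sqrt{f_*(y-\delta)}\}^2\,\mathrm dy\le C\delta^2=Cc_0^2/n.$$

Since $\tau=c_0^{1+\kappa}n^{-\kappa/2}$, this gives the lower bound $n^{-\kappa/2}$ and completes the proof. □
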